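\documentclass[10pt,conference,letterpaper]{IEEEtran}

\usepackage{cite}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb}

\newcommand{\set}[1]{\mathcal{#1}}
\newcommand{\expect}[1]{\mathbb{E}\left[#1\right]}
\newcommand{\cexpect}[1]{\mathbb{E}_t\left[#1\right]}
\newcommand{\prob}[1]{\mathbb{P}\left\{#1\right\}}
\newcommand{\abs}[1]{\left|#1\right|}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\indicator}[1]{\mathbb{I}\left\{#1\right\}}
\newcommand{\defeq}{\triangleq}
\newcommand{\fopt}{f^{(\mathrm{opt})}}
\newcommand{\fdpp}{f^{(\mathrm{DPP})}}
\newcommand{\ffq}{f^{(\mathrm{FQ})}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{A Short Proof of the Utility-Delay-Reliability Tradeoff for Floating Queues}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The floating-queue algorithm of Supittayapornpong and Neely runs the drift-plus-penalty policy on buffers that hold only $B$ packets. It keeps the near-optimal utility of that policy, has $O(B)$ per-hop delay, and loses packets at a rate exponentially small in $B$. The original proof bounds the losses through eleven lemmas, which cut a sample path at its local extrema and modify the pieces. This paper replaces those lemmas with one inequality about a single time slot. Its potential function is the backlog of fake packets, capped at a fixed level. Summing the inequality gives the original bounds with no loss in the constants. The two known facts about drift-plus-penalty on which the original proof also relies are proved in an appendix, so the argument is self-contained.
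\end{abstract}

\section{Introduction}
In stochastic network optimization, a controller reacts to random network conditions with the aim of minimizing an average cost while keeping all queues stable. The drift-plus-penalty policy \cite{Neely:SNO} does so without knowing the distribution of those conditions. For a parameter $V>0$, its cost is within $O(1/V)$ of the optimum and its average backlog is $O(V)$.

Much of this backlog need not consist of data. Huang and Neely \cite{Huang:Lagrange} show that the backlog vector concentrates exponentially around a Lagrange multiplier, and they fill each queue with place-holders up to a level somewhat below that multiplier. Huang, Moeller, Neely, and Krishnamachari \cite{Huang:LIFO} avoid having to learn the level by using Last-In-First-Out service. Their analysis follows the packets that arrive while the backlog lies in a band around the multiplier. Both works allow unbounded buffers. For bounded buffers, Moeller et al.\ \cite{Moeller:BCP} introduce, as a heuristic, a finite data queue that floats on top of a counter.

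Supittayapornpong and Neely \cite{SN} give a floating-queue algorithm with provable guarantees. Their main result \cite[Theorems 2 and 3]{SN} is that buffers of size $B$ yield a drop rate exponentially small in $B$, uniformly in $V$, together with $O(B)$ per-hop delay and near-optimal cost. The difficult step is to pass from concentration of the total backlog to a bound on drops. This is not immediate, because a buffer can overflow even when the total backlog equals the multiplier. The proof in \cite{SN} compares the algorithm with an auxiliary admission policy. It divides time into excursions of the fake backlog, subdivides these at local minima and maxima, and applies two path transformations to the pieces. This occupies Lemmas 2--6 and 9--14 of that paper. We know of no other proof.

This paper carries out that step with Lemma \ref{lem:potential}, which concerns one slot and follows from two elementary relations in the queue update. No auxiliary policy, partition of time, or modified path is used. The algorithm, the band, and the threshold level in the lemma all come from \cite{SN}, as does the observation that a drop raises the fake backlog. Charging a cost to the change in a potential is the standard method of amortized analysis \cite{Tarjan}. The contribution here is the choice of potential and the inequality it satisfies.

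Sections \ref{sec:model}--\ref{sec:floating} recall the model, the drift-plus-penalty policy, and the floating-queue algorithm. Section \ref{sec:performance} contains the new proof, and Section \ref{sec:conclusion} summarizes it. Appendix \ref{app:dpp} proves the background facts that \cite{SN} quotes from earlier work. Appendix \ref{app:extra} gives two supplements that the main proof does not use.

\section{System Model}
\label{sec:model}
We use the model of \cite{SN}. The queues are indexed by $\set{N}\defeq\{1,\dotsc,N\}$, and the slots by $t\in\{0,1,2,\dotsc\}$. Throughout, $z^+\defeq\max[z,0]$ and $\norm{\cdot}$ is the Euclidean norm.

\subsection{Network State and Control Decision}
The network states $S(t)$ are i.i.d.\ on a finite set $\set{S}$, with $\pi_s\defeq\prob{S(t)=s}$. After seeing $S(t)$, the controller picks $x(t)$ from a finite set $\set{X}^{S(t)}$. The pair $(x(t),S(t))$ determines a cost $f(t)=f(x(t),S(t))$ and the nonnegative integer number $\mu_{ij}(t)$ of packets moved from $i$ to $j$. Here $i,j\in\set{N}\cup\{0\}$, and index $0$ stands for the outside of the network. The total arrivals and services at queue $n$ are
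\begin{equation*}
a_n(t)\defeq\sum_{i=0}^N\mu_{in}(t),\qquad b_n(t)\defeq\sum_{j=0}^N\mu_{nj}(t).
\end{equation*}
Both are at most a constant $\delta>0$, written $\delta^{(\max)}$ in \cite{SN}. Let $u(t)=u(x(t),S(t))$ be the vector with entries $a_n(t)-b_n(t)$, and let $\sigma\defeq\sqrt{N}\delta$.

\subsection{Standard Queue}
With unlimited buffers, the backlogs start from a fixed vector $Q(0)\in\mathbb{Z}_+^N$ and follow
\begin{equation}
\label{eq:queue}
Q_n(t+1)=(Q_n(t)-b_n(t))^+ + a_n(t).
\end{equation}
A queue that runs short pads its transmissions with blanks.

\subsection{Stochastic Formulation}
A policy is \emph{stable} if
\begin{equation*}
\limsup_{T\to\infty}\frac1T\sum_{t=0}^{T-1}\sum_{n=1}^N\expect{Q_n(t)}<\infty.
\end{equation*}
Its average cost is $\limsup_{T\to\infty}\frac1T\sum_{t=0}^{T-1}\expect{f(t)}$. The benchmark $\fopt$ is the infimum of this cost over stable policies.

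\section{Drift-Plus-Penalty Method}
\label{sec:dpp}

\subsection{Drift-Plus-Penalty Policy}
Fix $V>0$. In slot $t$, the policy selects
\begin{equation}
\label{eq:dpp}
x(t)\in\operatorname*{argmin}_{x\in\set{X}^{S(t)}}\bigl\{Vf(x,S(t))+Q(t)\cdot u(x,S(t))\bigr\}.
\end{equation}
Any causal rule may break ties, and the same rule is used whenever two systems are compared. The resulting average cost is denoted by $\fdpp$.

\subsection{Dual Problem}
For $\gamma\in\mathbb{R}_+^N$, the dual function is
\begin{equation*}
g(\gamma)\defeq\sum_{s\in\set{S}}\pi_s\min_{x\in\set{X}^s}\bigl\{Vf(x,s)+\gamma\cdot u(x,s)\bigr\}.
\end{equation*}
As in \cite{SN}, we assume throughout that $g$ has a maximizer $\gamma^*\in\mathbb{R}_+^N$, depending on $V$, such that
\begin{equation}
\label{eq:sharp}
g(\gamma^*)\ge g(\gamma)+L\norm{\gamma-\gamma^*}\quad\text{for all }\gamma\in\mathbb{R}_+^N,
\end{equation}
where $L>0$ does not depend on $V$. Decreasing $L$ if necessary, we take $L\le\sigma$. The Slater and ergodicity conditions of \cite{SN} will not be needed.

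The next theorem collects the two known facts that \cite{SN} takes as its starting point. Appendix \ref{app:dpp} proves both.

\begin{theorem}[\cite{Neely:SNO,Huang:Lagrange}]
\label{thm:dpp}
Let $D\defeq2\sigma^2/L$, $K\defeq4\sigma^2/L$, and $c^*\defeq32\sigma^2/L^2$. For every $Q(0)$ and every real $\beta$, policy \eqref{eq:dpp} satisfies
\begin{gather}
\fdpp\le\fopt+\sigma^2/V,\label{eq:cost}\\
\limsup_{t\to\infty}\prob{\norm{Q(t)-\gamma^*}>D+K\beta}\le c^*e^{-\beta}.\label{eq:tail}
\end{gather}
\end{theorem}

\section{Floating-Queue Algorithm}
\label{sec:floating}

\subsection{Queue Transformation}
The algorithm of \cite{SN} replaces queue $n$ by a buffer with room for $B$ \emph{real} packets and a counter of \emph{fake} packets, where $B$ is a positive integer. Their contents are $Q_n^r(t)$ and $Q_n^f(t)$. Initially $Q^r(0)=0$, and $Q^f(0)\in\mathbb{Z}_+^N$ is arbitrary. Decisions are made by \eqref{eq:dpp} with
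\begin{equation*}
Q(t)\defeq Q^r(t)+Q^f(t).
\end{equation*}

\subsection{Real and Fake Parts of Arrivals and Services}
Real packets have priority in service:
\begin{equation}
\label{eq:service}
b_n^r(t)=\min[Q_n^r(t),b_n(t)],\quad b_n^f(t)=b_n(t)-b_n^r(t).
\end{equation}
These $b_n^r(t)$ packets are assigned to the transmissions $\mu_{nj}(t)$ in any manner, and the rest of each transmission is fake. Packets entering from outside are real. The arrivals therefore split into nonnegative real and fake parts, $a_n(t)=a_n^r(t)+a_n^f(t)$. The numbers of real packets admitted and dropped are
\begin{align}
a_n^{r'}(t)&=\min[B-Q_n^r(t),a_n^r(t)],\label{eq:admit}\\
d_n(t)&=a_n^r(t)-a_n^{r'}(t).\label{eq:drop}
\end{align}

\subsection{Real and Fake Queuing Dynamics}
Each dropped packet is added to the counter:
\begin{align}
Q_n^r(t+1)&=Q_n^r(t)-b_n^r(t)+a_n^{r'}(t),\label{eq:real}\\
Q_n^f(t+1)&=(Q_n^f(t)-b_n^f(t))^+ + a_n^f(t)+d_n(t).\label{eq:fake}
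\end{align}
By induction, $0\le Q_n^r(t)\le B$ and $0\le d_n(t)\le a_n^r(t)\le\delta$.

\begin{lemma}[{\cite[Lemma 1]{SN}}]
\label{lem:sum}
The sum $Q(t)=Q^r(t)+Q^f(t)$ obeys \eqref{eq:queue}.
\end{lemma}
\begin{IEEEproof}
Omit $n$ and $t$. The terms of \eqref{eq:real} and \eqref{eq:fake} that remain after service add up to
\begin{equation*}
(Q^r-b)^+ + \bigl(Q^f-(b-Q^r)^+\bigr)^+=(Q-b)^+,
\end{equation*}
as one checks for $b\le Q^r$ and for $b>Q^r$. The arrival terms add up to $a^{r'}+a^f+d=a$.
\end{IEEEproof}

The algorithm thus makes the same decisions as drift-plus-penalty started from $Q^f(0)$, and Theorem \ref{thm:dpp} applies to $Q(t)$.

\section{Performance Analysis}
\label{sec:performance}

\subsection{Potential Function}
For queue $n$, define a level, a band, and a potential by
\begin{align*}
\ell_n&\defeq\gamma_n^*-B/2,\\
\set{B}_n&\defeq[\ell_n+\delta,\ \ell_n+B-\delta],\\
\Phi_n(t)&\defeq\min[Q_n^f(t),\ \ell_n].
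\end{align*}
The level may be negative, and the band may be empty.

Picture the fake backlog as a floor on which the real buffer rests. While the total backlog is in the band, the buffer can overflow only if the floor is below $\ell_n$, and each dropped packet lifts the floor toward $\ell_n$. This progress can be undone only when the total backlog is outside the band. The next lemma makes the picture precise.

\subsection{Sample Path Analysis}

\begin{lemma}
\label{lem:potential}
On every sample path, for all $n$ and $t$,
\begin{equation}
\label{eq:key}
d_n(t)\le\Phi_n(t+1)-\Phi_n(t)+\delta\,\indicator{Q_n(t)\notin\set{B}_n}.
\end{equation}
\end{lemma}
\begin{IEEEproof}
Omit the index $n$, and omit the time argument when it is $t$. By \eqref{eq:service}--\eqref{eq:drop}, $b^f=(b-Q^r)^+$ and $d=(Q^r+a^r-B)^+$. Using \eqref{eq:fake} and $Q^r=Q-Q^f$, we obtain
\begin{align}
Q^f(t+1)&\ge Q^f-b^f+d=\min[Q^f,\,Q-b]+d,\label{eq:A}\\
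d&=(Q+a^r-B-Q^f)^+.\label{eq:B}
\end{align}
To bound $\Phi(t+1)=\min[Q^f(t+1),\ell]$ from below, we bound both entries of the minimum.

1) Suppose $Q\in\set{B}$. Since $Q-b\ge\ell$, relation \eqref{eq:A} gives $Q^f(t+1)\ge\Phi+d$. Since $Q+a^r-B\le\ell$, relation \eqref{eq:B} gives $d\le(\ell-Q^f)^+=\ell-\Phi$, that is, $\ell\ge\Phi+d$. Hence $\Phi(t+1)\ge\Phi+d$.

2) Suppose $Q\notin\set{B}$. Since $b^f\le\delta$, relation \eqref{eq:A} gives $Q^f(t+1)\ge\Phi+d-\delta$. Since $d\le\delta$, we also have $\ell\ge\Phi\ge\Phi+d-\delta$. Hence $\Phi(t+1)\ge\Phi+d-\delta$.
\end{IEEEproof}

\subsection{Performance of Floating-Queue Algorithm}

\subsubsection{Average Drops}
Define
\begin{equation*}
\epsilon_B\defeq\delta c^*e^{-[B/2-\delta-D]/K}.
\end{equation*}
This expression does not involve $V$. It is the bound of \cite[Lemma 7]{SN}, and it is what the theorems of \cite{SN} abbreviate as $O(e^{-B})$, suppressing the constant in the exponent.

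\begin{lemma}
\label{lem:drop}
For every $n\in\set{N}$,
\begin{equation*}
\bar d_n\defeq\limsup_{T\to\infty}\frac1T\sum_{t=0}^{T-1}\expect{d_n(t)}\le\epsilon_B.
\end{equation*}
\end{lemma}
\begin{IEEEproof}
Sum \eqref{eq:key} over $t<T$. Because $\Phi_n(T)\le\ell_n$,
\begin{equation*}
\sum_{t=0}^{T-1}\expect{d_n(t)}\le\ell_n-\Phi_n(0)+\delta\sum_{t=0}^{T-1}\prob{Q_n(t)\notin\set{B}_n}.
\end{equation*}
The event $Q_n(t)\notin\set{B}_n$ implies $\norm{Q(t)-\gamma^*}>B/2-\delta$. Divide by $T$, let $T\to\infty$, and apply \eqref{eq:tail} with $\beta=(B/2-\delta-D)/K$.
\end{IEEEproof}

The proof uses only the time average of the probabilities $\prob{Q_n(t)\notin\set{B}_n}$. For $B>2(\delta+D)$ it therefore works equally with any constants $D,K,c^*$ that are valid in \cite[Theorem 1]{SN}.

\subsubsection{Delay}
As in \cite{SN}, per-hop delay is measured through Little's law, as accumulated waiting time per admitted real packet. This delay and the real arrival rate are
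\begin{align*}
W_n&\defeq\limsup_{T\to\infty}\frac{\sum_{t=0}^{T-1}\expect{Q_n^r(t)}}{\sum_{t=0}^{T-1}\expect{a_n^{r'}(t)}},\\
\bar a_n^r&\defeq\liminf_{T\to\infty}\frac1T\sum_{t=0}^{T-1}\expect{a_n^r(t)}.
\end{align*}

\begin{lemma}
\label{lem:delay}
If $\bar a_n^r>\epsilon_B$, then $W_n\le B/(\bar a_n^r-\epsilon_B)$.
\end{lemma}
\begin{IEEEproof}
The numerator in $W_n$ is at most $BT$. By \eqref{eq:drop} and Lemma \ref{lem:drop}, the denominator is at least $(\bar a_n^r-\epsilon_B-o(1))T$.
\end{IEEEproof}

This is the bound of \cite[Lemma 8]{SN}. It is $O(B)$ when the real arrival rate stays bounded away from zero as $B$ grows, which is the sense in which \cite{SN} states $O(B)$ delay. Appendix \ref{app:extra} shows that this rate cannot decrease with $B\ge2\delta$ when outgoing links are filled in a fixed order.

\subsubsection{Objective Cost}
Let $\ffq(t)$ be the cost of the floating-queue algorithm in slot $t$, and let $\ffq$ be its average. The two cost models of \cite{SN} give the two forms of the main result.

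\textbf{Drop-Independent Cost}: Here $\ffq(t)=f(t)$, as when the cost is transmission power.

\begin{theorem}
\label{thm:independent}
Assume \eqref{eq:sharp}, and suppose drops are free. For every $V>0$, every buffer size $B$, every $Q^f(0)$, and every $n\in\set{N}$,
\begin{align*}
\ffq&=\fdpp\le\fopt+\sigma^2/V,\\
W_n&\le B/(\bar a_n^r-\epsilon_B)\quad\text{if }\bar a_n^r>\epsilon_B,\\
\bar d_n&\le\epsilon_B.
\end{align*}
\end{theorem}
\begin{IEEEproof}
The first line follows from Lemma \ref{lem:sum} and \eqref{eq:cost}. The others are Lemmas \ref{lem:delay} and \ref{lem:drop}.
\end{IEEEproof}

\textbf{Drop-Dependent Cost}: Here each drop costs at most $\kappa<\infty$, as when the objective is throughput. That is,
\begin{equation}
\label{eq:kappa}
\ffq(t)\le f(t)+\kappa\sum_{n=1}^N d_n(t).
\end{equation}

\begin{theorem}
\label{thm:dependent}
Assume \eqref{eq:sharp} and \eqref{eq:kappa}. For every $V>0$, every buffer size $B$, and every $Q^f(0)$, the delay and drop bounds of Theorem \ref{thm:independent} hold, and
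\begin{equation*}
\ffq\le\fopt+\sigma^2/V+\kappa N\epsilon_B.
\end{equation*}
\end{theorem}
\begin{IEEEproof}
The charge for drops does not affect the decisions, so Lemmas \ref{lem:drop} and \ref{lem:delay} still apply. Averaging \eqref{eq:kappa} gives $\ffq\le\fdpp+\kappa\sum_n\bar d_n$. Now use \eqref{eq:cost} and Lemma \ref{lem:drop}.
\end{IEEEproof}

These are Theorems 2 and 3 of \cite{SN} with the $O(\cdot)$ terms written out. Since $\epsilon_B$ is independent of $V$, the choice $V=1/\epsilon_B$ makes the whole optimality gap exponentially small in $B$.

\section{Conclusion}
\label{sec:conclusion}
Up to a bounded initial term, a floating queue drops at most $\delta$ packets for each slot that its total backlog spends outside a band around the Lagrange multiplier. The capped fake backlog proves this one slot at a time, without any assumption on the randomness. The utility-delay-reliability tradeoff of \cite{SN} then follows from the standard properties of drift-plus-penalty.

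\appendices

\section{Proof of Theorem \ref{thm:dpp}}
\label{app:dpp}
The arguments here are not new. The cost bound is the quadratic drift argument of \cite{Neely:SNO}. The tail bound follows \cite{Huang:Lagrange} and uses the exponential drift method of \cite{Hajek}.

For nonnegative numbers $q,y,a,b$, we have $(q-b)^+\le q$ and $\abs{(q-b)^+-y}\le\abs{q-b-y}$. Hence
\begin{align*}
&\bigl((q-b)^+-y+a\bigr)^2\\
&\qquad\le(q-b-y)^2+2a(q-y)+a^2\\
&\qquad=(q-y)^2+2(q-y)(a-b)+a^2+b^2.
\end{align*}
Summing over the queues gives, for every $y\in\mathbb{R}_+^N$,
\begin{multline}
\label{eq:square}
\norm{Q(t+1)-y}^2-\norm{Q(t)-y}^2\\
\le2\sigma^2+2(Q(t)-y)\cdot u(t).
\end{multline}
Let $\mathbb{E}_t$ denote expectation given the history before slot $t$. This history determines $Q(t)$ and is independent of $S(t)$. By the definition of $g$,
\begin{align}
\cexpect{Vf(t)+\gamma^*\cdot u(t)}&\ge g(\gamma^*),\label{eq:any}\\
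\cexpect{Vf(t)+Q(t)\cdot u(t)}&=g(Q(t)),\label{eq:greedy}
\end{align}
where \eqref{eq:any} holds for every policy and \eqref{eq:greedy} holds for policy \eqref{eq:dpp}.

\emph{Cost bound.} Under any policy, \eqref{eq:queue} gives $\sum_{t<T}u(t)\le Q(T)$ entrywise, so \eqref{eq:any} yields
\begin{equation*}
\frac VT\sum_{t=0}^{T-1}\expect{f(t)}\ge g(\gamma^*)-\frac{\gamma^*\cdot\expect{Q(T)}}{T}.
\end{equation*}
For a stable policy, $\expect{Q(T)}$ is bounded along a subsequence. Therefore $V\fopt\ge g(\gamma^*)\ge g(\gamma)$ for all $\gamma\in\mathbb{R}_+^N$. For policy \eqref{eq:dpp}, combining \eqref{eq:greedy} with \eqref{eq:square} at $y=0$ now gives
\begin{equation*}
\cexpect{\tfrac12\norm{Q(t+1)}^2-\tfrac12\norm{Q(t)}^2+Vf(t)}\le\sigma^2+V\fopt.
\end{equation*}
Take expectations, sum over $t<T$, divide by $VT$, and let $T\to\infty$ to obtain \eqref{eq:cost}.

\emph{Tail bound.} Let $Z(t)\defeq\norm{Q(t)-\gamma^*}$ and $\Delta\defeq Z(t+1)-Z(t)$. Each backlog moves by at most $\delta$ per slot, so $\abs{\Delta}\le\sigma\le K/4$. Subtracting \eqref{eq:any} from \eqref{eq:greedy} and using \eqref{eq:sharp} gives
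\begin{equation*}
\cexpect{(Q(t)-\gamma^*)\cdot u(t)}\le-LZ(t).
\end{equation*}
Then \eqref{eq:square} at $y=\gamma^*$ shows that
\begin{equation*}
2Z(t)\,\cexpect{\Delta}\le\cexpect{Z(t+1)^2-Z(t)^2}\le2\sigma^2-2LZ(t).
\end{equation*}
If $Z(t)\ge D$, it follows that $\cexpect{\Delta}\le-L/2$. Since $e^z\le1+z+z^2$ for $\abs{z}\le1$, in this case
\begin{equation*}
\cexpect{e^{\Delta/K}}\le1-\frac{L}{2K}+\frac{\sigma^2}{K^2}=1-\rho,\qquad\rho\defeq\frac{L^2}{16\sigma^2}.
\end{equation*}
Put $Y(t)\defeq e^{(Z(t)-D)/K}$. If instead $Z(t)<D$, then $Y(t+1)\le e^{1/4}<2$. In both cases,
\begin{equation*}
\cexpect{Y(t+1)}\le(1-\rho)Y(t)+2.
\end{equation*}
Iterating gives $\limsup_{t\to\infty}\expect{Y(t)}\le2/\rho=c^*$. Markov's inequality for the event $Y(t)>e^\beta$ proves \eqref{eq:tail}. \hfill\IEEEQED

\section{Two Supplements}
\label{app:extra}

The first supplement shows that the sample path comparisons of \cite[Lemmas 5 and 6]{SN}, which the main proof bypasses, also follow from Lemma \ref{lem:potential}.

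\begin{lemma}
\label{lem:path}
For every $n$, with sums over $t_0\le t<t_0+T$,
\begin{equation*}
\sum_t a_n^{r'}(t)\ge\sum_t a_n^r(t)\,\indicator{Q_n(t)\in\set{B}_n}-Q_n^r(t_0).
\end{equation*}
\end{lemma}
\begin{IEEEproof}
With the abbreviations used for Lemma \ref{lem:potential}, let
\begin{equation*}
\Psi\defeq\min[Q,\ell]-\Phi=\min[Q^r,(\ell-Q^f)^+].
\end{equation*}
Since $0\le\Psi\le Q^r$, it suffices to prove and sum the inequality
\begin{equation*}
\Psi(t+1)-\Psi\le a^{r'}-a^r\,\indicator{Q\in\set{B}}.
\end{equation*}
If $Q\in\set{B}$, then $Q$ and $Q(t+1)$ are both at least $\ell$. The left side equals $\Phi-\Phi(t+1)$, which is at most $-d=a^{r'}-a^r$ by Lemma \ref{lem:potential}. Now let $Q\notin\set{B}$. If $b\ge Q^r$, then $\Psi(t+1)\le Q^r(t+1)=a^{r'}$. If $b<Q^r$, then $Q^f(t+1)\ge Q^f$ and $Q^r(t+1)\le Q^r+a^{r'}$, so $\Psi(t+1)\le\Psi+a^{r'}$.
\end{IEEEproof}

The second supplement concerns the rate $\bar a_n^r$ in the delay bound.

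\begin{lemma}
\label{lem:monotone}
Fix $V$ and $Q^f(0)$. If each queue fills its outgoing links with real packets in a fixed order, then $\bar a_n^r$ is a nondecreasing function of $B\ge2\delta$.
\end{lemma}
\begin{IEEEproof}
Run all buffer sizes on the same state sequence. By Lemma \ref{lem:sum}, the variables $\mu_{ij}(t)$ do not depend on $B$. With a fixed filling order, $a_n^r(t)$ is then a nondecreasing function of the vector $Q^r(t)$. For $B\ge2\delta$, update \eqref{eq:real} can be written as
\begin{equation*}
Q^r(t+1)=\min\bigl[(Q^r-b)^+ + a^r,\ B-b\bigr].
\end{equation*}
This is immediate when $Q^r\ge b$. Otherwise both sides equal $a^r$, because $a^r\le\delta\le B-b\le B-Q^r$. The right side is nondecreasing in $Q^r$, $a^r$, and $B$. By induction on $t$, every $Q_n^r(t)$ and $a_n^r(t)$ is nondecreasing in $B$.
\end{IEEEproof}

In this setting, a queue with real arrival rate $\lambda>0$ at one buffer size $B_0\ge2\delta$ satisfies $W_n\le2B/\lambda$ for all $B\ge B_0$ with $\epsilon_B\le\lambda/2$.

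\end{document}
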